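# A Tight Approximation for the Prize-Collecting τ-Color Median Problem with Client Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *prize-collecting τ-color median* problem, the facilities have $\tau$ types, at most $k_t$ facilities of type $t$ can be opened, and each client pays either its distance to an opened facility or a penalty. The clients in this problem are indifferent to the types. We study the version in which client $j$ also pays a charge $b(j,t)\in[0,\infty]$ for using type $t$, so that it can prefer some types and refuse others. To our knowledge, no ratio independent of the instance size was known for this version with three or more types. We determine its approximability up to an absolute constant factor. For every fixed $\tau$, we give a randomized polynomial-time $O(\log\tau)$-approximation algorithm that violates no budget, and we prove an $\Omega(\log \tau)$ NP-hardness of approximation. We also show that local search has an unbounded locality gap for the problem.

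**Keywords:** Clustering · Approximation · Hardness of approximation

## 1 Introduction

The $k$-median problem asks for $k$ facilities that minimize the total distance from the clients to their nearest opened facilities. Ratios below 2 were recently obtained for it [2,3], and a recent preprint claims the optimal ratio of $1+2/e+\epsilon$ [18].

In applications such as content distribution [1], the facilities have several types and each type has its own budget. Hajiaghayi *et al.* [14] introduced the case of two types as the *red-blue median* problem, for which Friggstad and Zhang [10] gave a $(5+\epsilon)$-approximation. The case of $\tau$ types is covered by the *matroid median* problem [15], which admits a $(7.081+\epsilon)$-approximation [16]. When clients can be discarded at a penalty, Swamy [20] obtained a ratio of 24. Zhang, Guo, and Huang [21] showed that local search gives a ratio of $4\tau+1+\epsilon$ for constant $\tau$.

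In all these results, the type of a facility matters only to the budgets: any opened facility can serve any client at the same price. However, servers of different types hold different content and run different services. A client may accept only some types, and may value the accepted types differently. We model this by a charge $b(j,t)$ that client $j$ pays, in addition to the distance, for using a facility of type $t$.

Much less is known in this setting. Kumar and Sabharwal [17] studied the *priority $k$-median* problem, in which the sets of accepted types are nested, and gave a constant factor approximation for two priorities. Ravi and Sinha [19] considered clients that demand different commodities, with opening costs in place of budgets. We briefly explain why the usual approaches do not give a ratio that depends only on $\tau$.

1). The local search analyses in [10,14,21] reconnect a client to a nearby facility without regard to its type. With preferences, the algorithm itself fails: a local optimum can have positive cost while the optimum is zero, for any constant swap size (Proposition 1).

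2). The natural LP relaxation has an unbounded integrality gap already for four nested types [17]. Moreover, the rounding algorithms for matroid median run in polynomial time for any number of types. With preferences, no such algorithm has a finite ratio unless P = NP (Proposition 2).

3). For fixed $\tau$, the problem can be solved on trees by dynamic programming. Embedding the metric into trees [8] gives a ratio of $O(\log n)$, where $n$ is the number of points. This is the best previous guarantee that we know of.

### 1.1 Our Results

**Theorem 1.** *For every fixed $\tau\ge 2$, there is a randomized polynomial-time algorithm for the prize-collecting τ-color median problem with preferences that always respects all budgets, and returns an $O(\log\tau)$-approximation solution with probability at least $1-2^{-n}$.*

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for every sufficiently large fixed $\tau$, it is NP-hard to approximate the problem within $\gamma\log\tau$. This holds even if no client can be discarded, all charges are $0$ or $\infty$, and each client accepts at most three types.*

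The constant hidden in Theorem 1 is absolute. Thus, the best ratio achievable in polynomial time is $\Theta(\log\tau)$, unless NP ⊆ BPP. Without preferences, the growth of the ratio $4\tau+1$ in [21] can be avoided by using another algorithm [20]. With preferences, the ratio must grow with $\tau$, and our theorems give its order.

Theorem 1 applies in particular to priority $k$-median with any fixed number of priorities. It does not improve the known constants for the case $b\equiv 0$. We have not optimized the constants, and the exponent of the running time grows very quickly with $\tau$.

### 1.2 Our Techniques

Given a solution $\mathcal S$, we compute a new solution whose expected cost is at most $O(\log \tau)\,OPT$ plus half the cost of $\mathcal S$. Wherever $\mathcal S$ has many facilities of one type, we place a *guard*, which requires the new solution to open one facility of this type nearby. At distances below the guards, each type has only $\mathrm{poly}(\tau)$ well-separated facilities of $\mathcal S$ in a ball. A random partition therefore loses only $O(\log\tau)$, and a client whose connection is cut falls back on a guard. The resulting instance is solved by dynamic programming.

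The challenge is to show that a cheap solution satisfies all the guards within the budgets. As in [21], we divide $\mathcal S$ and an optimal solution $\mathcal O$ into swap pairs. We perform them on $\mathcal O$ rather than on $\mathcal S$, and we construct them so that any subset can be performed without leaving a client far from a type that it used. A swap pair can have exponentially many facilities in $\tau$, so a guard with only $\mathrm{poly}(\tau)$ candidates cannot safely fix its facility in advance. We let the guard choose among several candidates, and randomly deform the metric so that the partition keeps these candidates together.

Modifying an optimal solution with facilities of a known solution, so that it survives a random partition, is an idea of Cohen-Addad *et al.* [6] for doubling metrics. We also use greedy filtering [5], the random partition of [4], ball growing [12], and the Steinitz lemma in the way it is used in integer programming [7].

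## 2 Preliminaries

**Definition 1 (prize-collecting τ-color median with preferences).** *The input consists of a set $\mathcal C$ of clients and disjoint sets $\mathcal F^1,\dots,\mathcal F^\tau$ of facilities in a metric space, budgets $k_1,\dots,k_\tau$, penalties $p(j)\in[0,\infty]$, and charges $b(j,t)\in[0,\infty]$. Let $T(i)$ be the type of facility $i$. A set $\mathcal Y$ of facilities is feasible if $|\mathcal Y\cap\mathcal F^t|\le k_t$ for each $t$. The goal is to find a feasible set minimizing*

$$\Phi(\mathcal Y)=\sum_{j\in\mathcal C}\min\Big\{p(j),\ \min_{i\in\mathcal Y}\big(d(j,i)+b(j,T(i))\big)\Big\}.$$

Let $V$ be the set of all clients and facilities, and let $n=|V|$. Distinct points may be at distance zero. By scaling, all finite input numbers are integers. After deleting useless facilities and types, we can assume that facilities of the same type are at distance at least 1, and that $1\le k_t\le|\mathcal F^t|$.

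A solution is *full* if it has exactly $k_t$ facilities of each type $t$. Any feasible solution can be extended to a full one without increasing its cost. We assume that the optimal cost $OPT$ is finite, in which case every full solution has finite cost.

We use the following parameters, where $c$ is a large absolute integer fixed in Sect. 3.5:

$$\Lambda=400\tau^4,\qquad \theta=\frac1{c\tau^5},\qquad K=2\tau^2+\frac{2\tau}\theta,\qquad M=10^4\tau K.$$

The next parameters affect the running time but not the ratio:

$$N_0=2^{\tau^2},\quad N=\frac{2N_0}\theta,\quad N_1=(2\tau N_0+1)^\tau,\quad N_2=(N_1+1)^{N_1},\quad N_3=\frac{N_0N_1^2N_2}\theta .$$

The algorithm is given below. Its subroutines are described in Sect. 3.

---

**Algorithm 1:** Iterative improvement

**Input:** An instance of the problem;
**Output:** A full solution $\mathcal S$;

1. Let $\mathcal S$ be an arbitrary full solution, and let $\lambda=\lceil\log_2(1+\Phi(\mathcal S))\rceil$;
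2. **repeat** $100(n+\lambda)$ times
3. &emsp; **for** each $\mathcal U\subseteq\mathcal S$ with $|\mathcal U|\le N_3$ **do**
4. &emsp;&emsp; Construct the guards (Sect. 3.2) and the layered partition (Sect. 3.3);
5. &emsp;&emsp; Find an admissible solution minimizing $\Psi$ (Sect. 3.4), if one exists, and extend it to a full solution;
6. &emsp; Replace $\mathcal S$ by the cheapest of $\mathcal S$ and the solutions found;
7. **return** $\mathcal S$.

---

## 3 Analysis

Fix an iteration with current solution $\mathcal S$, and let $\mathcal O$ be a full optimal solution. Let $S_j$ and $O_j$ be the costs of client $j$ in $\mathcal S$ and $\mathcal O$. Let $s_j\in\mathcal S$ be a facility at which $S_j$ is attained. If there is none, let $s_j=\bot$, in which case $S_j=p(j)$. Define $o_j$ in the same way.

### 3.1 A Family of Small Swap Pairs

The objects in this section are needed only for the proof. We regard $\mathcal S$ and $\mathcal O$ as disjoint by taking two copies of each common facility.

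A *link* is a pair $e=(s,o)\in\mathcal S\times\mathcal O$. Its *length* is $|e|=d(s,o)$ and its *class* is $(T(s),T(o))$. We scan the links by nondecreasing length, and keep $e=(s,o)$ unless a previously kept link $(s',o')$ of the same class has $d(s,s')\le\Lambda|e|$. Hence, distinct kept links $e=(s,o)$ and $e'=(s',o')$ of the same class satisfy

$$d(s,s')>\Lambda\max\{|e|,|e'|\}.\tag{1}$$

Let $G$ be the graph of kept links on $\mathcal S\cup\mathcal O$. We call each connected component $P$ of $G$ a *swap pair*. *Performing* $P$ on $\mathcal O$ closes $P\cap\mathcal O$ and opens $P\cap\mathcal S$. Whichever swap pairs are performed, each kept link has an open endpoint. All diameters below are measured in $d$.

**Lemma 1.** *A connected subgraph of $G$ whose links have length at most $\ell$ has diameter at most $2\tau^2\ell$. Each swap pair has at most $N_0$ facilities.*

*Proof.* We use induction on the number of links. The first claim is trivial if no link has positive length, so let $\ell>0$ be the largest length. Deleting a longest link leaves at most two components. By induction, the diameter is at most $(4\tau^2+1)\ell\le5\tau^2\ell$.

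By (1), the links longer than $\ell/(4\tau^2)$ therefore have distinct classes, and there are at most $\tau^2$ of them. Deleting them leaves at most $2\tau^2$ components, each of diameter at most $\ell/2$ by induction. Thus, the diameter is at most $\tau^2\ell+2\tau^2\cdot\ell/2=2\tau^2\ell$.

By this bound and (1), a longest link of a connected subgraph is the only link of its class in that subgraph. Deleting it leaves at most two components, each using fewer classes. By induction, a connected subgraph using $q$ classes has at most $2^q$ vertices. □

For a swap pair $P$, define $v(P)\in\mathbb Z^\tau$ by $v_t(P)=|P\cap\mathcal S\cap\mathcal F^t|-|P\cap\mathcal O\cap\mathcal F^t|$. A family of swap pairs is *balanced* if its vectors sum to zero. Performing a balanced family on $\mathcal O$ gives a feasible solution. The family of all swap pairs is balanced, and we partition it into minimal nonempty balanced families.

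The Steinitz lemma [13] states that, for any norm on $\mathbb R^\tau$, vectors of norm at most 1 that sum to zero can be ordered so that every partial sum has norm at most $\tau$. Apply it to a minimal balanced family, whose vectors have maximum norm at most $N_0$. The nonempty partial sums are distinct by minimality, so the family has at most $N_1$ members.

The *shape* of such a family is its multiset of vectors. There are at most $N_2$ shapes. A shape is *rare* if fewer than $N_1/\theta$ families of our partition have it. Let $\mathcal U^*$ be the set of facilities of $\mathcal S$ that lie in families of rare shapes. We have $|\mathcal U^*|\le N_3$, so Algorithm 1 tries $\mathcal U=\mathcal U^*$.

**Lemma 2.** *Suppose that each of several independent experiments picks a swap pair that meets $\mathcal S\setminus\mathcal U^*$, and that each swap pair is picked at most $\theta$ times in expectation. The picked swap pairs can be randomly extended to a balanced family that contains each swap pair with probability at most $3\theta$.*

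*Proof.* No swap pair from a family of rare shape is picked. Consider a shape shared by $m\ge N_1/\theta$ families. Arrange their swap pairs in a table with one row per family and at most $N_1$ columns, such that the swap pairs in a column have the same vector.

The number $A_a$ of picks in column $a$ is a sum of independent indicators, and its mean and variance are at most $\theta m$. Let $y_a\le A_a$ be the number of distinct picked swap pairs in the column, and let $y=\max_a y_a$. Then

$$\mathbb E[y]\le\theta m+\mathbb E\Big[\Big(\sum_a(A_a-\mathbb E A_a)^2\Big)^{1/2}\Big]\le\theta m+\sqrt{N_1\theta m}\le2\theta m .$$

In each column $a$, add $y-y_a$ unpicked swap pairs uniformly at random. The selected vectors sum to $y$ times the sum of a row, which is zero. Given the picks, an unpicked swap pair is added with probability $(y-y_a)/(m-y_a)\le y/m$. So each swap pair is selected with probability at most $\theta+2\theta$. □

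### 3.2 A Set of Guards

The constructions in Sects. 3.2–3.4 use $\mathcal S$ and $\mathcal U$, but not $\mathcal O$.

For $s\in\mathcal S\setminus\mathcal U$, let $B(s,r)$ be the set of facilities of $\mathcal S\setminus\mathcal U$ that have type $T(s)$ and lie within distance $r$ of $s$.

**Definition 2.** *The set $B(s,r)$ is crowded if it contains $M$ facilities that are pairwise more than $r/32$ apart, or if it contains $N$ facilities. The radius $\rho(s)$ is the least $r\in\{2^a:a\in\mathbb Z\}$ for which $B(s,r)$ is crowded. We let $\rho(s)=\infty$ if there is no such $r$ or if $s\in\mathcal U$.*

Note that $\rho(s)\ge1$. Scan the facilities of finite radius by nondecreasing radius, and make $s$ a *guard* unless an earlier guard of the same type is within distance $2^{15}\rho(s)$. Distinct guards of the same type then satisfy

$$d(g,g')>2^{15}\max\{\rho(g),\rho(g')\}.\tag{2}$$

A guard $g$ is *spread* if $B(g,\rho(g))$ contains $M$ facilities that are pairwise more than $\rho(g)/32$ apart. We fix such facilities as its *candidates*. Otherwise, $g$ is *dense*, and its candidates are any $N$ facilities of $B(g,\rho(g))$. By (2), different guards have disjoint candidate sets. Each dense guard independently selects a uniformly random candidate $z_g$.

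The spread guards are used to deform the metric. Each point of $V$ has a *position* in $V$, which is initially the point itself. We process the spread guards by nondecreasing radius. For a guard $g$ of radius $\rho$, we do the following.

1. Call a candidate of $g$ *blocked* if it is within distance $\rho/64$ of $Z_{g'}$ for an earlier spread guard $g'$ with $\rho(g')\ge2^{-12}\rho$. Let $Z_g$ be a uniformly random set of $K$ unblocked candidates.
2. Choose $\sigma_g$ uniformly from $[\rho/256,\rho/128]$. Move all points whose current positions are within distance $\sigma_g$ of $Z_g$ to one common member of $Z_g$.

Distances to $Z_g$ always refer to the original locations of its members.

Step 1 is well defined. A guard $g'$ that blocks a candidate is within distance $3\rho$ of $g$. Since $6\rho<2^{15}\cdot2^{-12}\rho$, inequality (2) allows at most one such guard of each type. Each member of $Z_{g'}$ blocks at most one candidate. Thus, at least $M-\tau K\ge M/2$ candidates are unblocked.

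For $r>0$, let $d_r(x,y)$ be the distance between the positions of $x$ and $y$ after all spread guards of radius at most $r/8$ have been processed. This is a pseudometric on $V$.

**Lemma 3.** *For all $r>0$ and $x,y\in V$,*

- *(a) $|d_r(x,y)-d(x,y)|\le r$;*
- *(b) $d_r(x,y)=0$ if $x,y\in Z_g$ for a spread guard $g$ with $8\rho(g)\le r$;*
- *(c) $\mathbb E[d_r(x,y)]\le2d(x,y)$.*

*Proof.* A guard of radius $\rho$ moves a point by at most $3\rho$. Suppose that a point is moved by $g'$ and next by $g$. Between these moves its position lies in $Z_{g'}$, so the blocking rule gives $\rho(g')<2^{-12}\rho(g)$. Consequently, the guards of radius at most $\rho$ move any point by at most $4\rho$ in total. This proves (a).

For (b), let $z\in Z_g$ and $\rho=\rho(g)$. The guards of radius below $2^{-12}\rho$ move $z$ by at most $\rho/1024$. Suppose that some other guard moves $z$ before $g$ is processed, and let $g'$ be the first one. Then $d(z,Z_{g'})\le\rho/1024+\rho/128<\rho/64$, so $z$ is blocked, a contradiction. Hence, $g$ moves all members of $Z_g$ to the same position, and they stay together afterwards.

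For (c), condition on the choices made before a guard $g$ of radius $\rho$, and let $D$ be the current distance between the positions of $x$ and $y$. This distance grows only if exactly one of the points moves, and then it grows by at most $3\rho$.

Each of the two positions is within $\rho/128$ of at most one candidate, and $Z_g$ contains one of these candidates with probability at most $4K/M$. Given $Z_g$, exactly one point moves with probability at most $256D/\rho$. The expected new distance is therefore at most $(1+3072K/M)D$.

Finally, $g$ can move $x$ only if $d(x,g)\le6\rho(g)$. By (2), at most $\tau$ guards satisfy this deterministic condition, and the same holds for $y$. So $\mathbb E[d_r(x,y)]\le(1+3072K/M)^{2\tau}d(x,y)\le2d(x,y)$. □

We now show that a few swap pairs suffice to open a facility for every guard.

**Lemma 4.** *Let $\mathcal U=\mathcal U^*$, and condition on all the choices $Z_g$ and $\sigma_g$. There is a random balanced family, containing each swap pair with probability at most $3\theta$, such that performing it on $\mathcal O$ opens $z_g$ for each dense guard and a member of $Z_g$ for each spread guard.*

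*Proof.* Consider a spread guard $g$ of radius $\rho$. Call a kept link *long* if its length exceeds $\rho/(128\tau^2)$, and call $z\in Z_g$ *safe* if its swap pair has no long link.

Let $C(z)$ be the component of $z$ after the long links are deleted from $G$. By Lemma 1, it has diameter at most $\rho/64$, so these components are distinct for distinct $z\in Z_g$. If $z$ is not safe, a long link is incident with $C(z)$.

Let $(s,o)$ and $(s',o')$ be two long links incident with such components, and let $\ell$ be the larger of their lengths. Then

$$d(s,s')\le2\ell+3\rho\le(2+384\tau^2)\ell\le\Lambda\ell .$$

By (1), their classes differ. So there are at most $\tau^2$ such links, and all but at most $2\tau^2$ members of $Z_g$ are safe.

Let each spread guard independently pick the swap pair of a uniformly random safe member, and let each dense guard pick the swap pair of $z_g$.

A swap pair $P$ that contains a safe member of $Z_g$ contains no other member of $Z_g$, and lies within distance $2\rho(g)$ of $g$. By (2), this happens for at most one guard of each type. The spread guards therefore pick $P$ at most $\tau/(K-2\tau^2)=\theta/2$ times in expectation. The dense guards have disjoint candidate sets, so they pick $P$ at most $N_0/N=\theta/2$ times in expectation. The claim follows from Lemma 2. □

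### 3.3 A Layered Partition of the Points

Let $\Delta$ be the diameter of $V$. Every finite radius is at most $32\Delta$. The *levels* are the powers of two between $1/64$ and $2^9(\Delta+\Phi(\mathcal S)+1)$, and there are polynomially many of them. We start with the single part $V$ and visit the levels in decreasing order. At level $r$, we refine the partition in two steps, using fresh randomness.

**The ball step.** For each type, take a maximal set of facilities of that type and of radius $64r$ that are pairwise more than $r$ apart in $d$. These facilities, together with the spread guards of radius $r/8$, are the *centers*. Order the centers uniformly at random, and choose $\beta$ uniformly from $[3r,4r]$. Label each point $x$ with the first center $u$ such that $d_r(x,u)\le\beta$, if there is one. Split each part according to the labels, keeping its unlabeled points together. By Lemma 3(a), a labeled part has diameter at most $10r$.

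**The group step.** This step allows the new solution to improve on $\mathcal S$. Let $\epsilon=2^{-28}$ and $q=\tau/\epsilon$. Let $h$ be the least integer with $(1+\epsilon)^{h-1}\ge q/\epsilon$, so that $h=O(\log\tau)$. Define

$$w=\frac r{2h+1},\qquad \mathcal J_r=\{j\in\mathcal C:16r\le S_j<32r\}.$$

All distances in this step are measured in $d_r$. For each current part $X$, we start with the clients of $\mathcal J_r\cap X$ and repeat the following until none remains.

1. Choose a remaining client that has the most remaining clients within distance $w$. Let $B_a$ be the set of remaining clients within distance $aw$ of it.
2. If $|B_{a+1}|\le(1+\epsilon)|B_a|$ for some $1\le a<h$, make one such $B_a$ a *group*, and make all its members *anchors*. Otherwise, make $B_h$ a group, and draw $q$ anchors from it independently and uniformly.
3. Remove the group, and *drop* all other remaining clients within distance $w$ of its anchors.

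Then choose $\sigma$ uniformly from $[w/6,w/3]$. The *territory* of a group is the set of points of $X$ within distance $\sigma$ of its anchors. Anchors of different groups in $X$ are more than $w$ apart, so the territories are disjoint. We split $X$ into the territories and the rest.

If client $j$ is in a group, let $\Gamma_j$ be the territory of that group. Each $x\in\Gamma_j$ has $d_r(j,x)\le2hw+\sigma\le r$, and hence

$$d(j,x)\le2r\le S_j/8.\tag{3}$$

Let $L=1+\ln(2\tau M)+6(2h+1)$. We have $L=O(\log(c\tau))$, with a hidden constant that does not depend on $c$.

**Lemma 5.** *Given the choices of Sect. 3.2, two points $x,y$ are separated at level $r$ with probability at most $L\,d_r(x,y)/r$.*

*Proof.* A center that can label $x$ is within distance $5r$ of $x$ in $d$. If $u$ is such a center of radius $64r$, then all such centers of that type and radius lie in $B(u,32r)$. This set is not crowded, so there are fewer than $M$ of them. By (2), at most one guard of radius $r/8$ of each type can label $x$. Thus, at most $2\tau M$ centers can label $x$ or $y$.

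We now argue as in [4]. Sort these centers by their $d_r$-distance to $\{x,y\}$. Suppose that the $a$-th center is the first in the random order whose ball meets $\{x,y\}$, and that its ball contains only one of the points. Then $\beta$ lies in a fixed interval of length at most $d_r(x,y)$, and this center precedes the $a-1$ closer ones. This has probability at most $d_r(x,y)/(ar)$. Summing over $a$ gives at most $(1+\ln(2\tau M))d_r(x,y)/r$ for the ball step.

The group step separates the points with probability at most $6d_r(x,y)/w$. This is trivial if $d_r(x,y)\ge w/6$. Otherwise, the points cannot lie in two different territories. They are then separated only if $\sigma$ lies between their distances to the set of anchors of their part. □

**Lemma 6.** *Suppose that, before the group step of level $r$, some clients of $\mathcal J_r$ are marked, each with one of the $\tau$ types. The expected number of marked clients that are dropped, or whose group has no anchor with the same mark, is at most $2\epsilon|\mathcal J_r|$.*

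*Proof.* Consider a group $B$. If all its members are anchors, then at most $\epsilon|B|$ clients are dropped with it, and each marked member is its own anchor.

Otherwise, $|B|\ge(1+\epsilon)^{h-1}|B_1|\ge q|B_1|/\epsilon$. By the choice in step 1, at most $q|B_1|\le\epsilon|B|$ clients are dropped. Let $f_t$ be the fraction of $B$ marked with $t$. The expected number of members whose mark is missed by the anchors is

$$|B|\sum_t f_t(1-f_t)^q\le\frac{\tau|B|}q=\epsilon|B|.$$

The groups are disjoint, so summing over them proves the lemma. □

### 3.4 An Upper Bound on the Cost

Consider a spread guard $g$. By Lemma 3(b), the set $Z_g$ lies in one part $X_g$ after the ball step of level $8\rho(g)$. This part is labeled, since $g$ is a center of that level. Hence, $X_g$ lies within distance $81\rho(g)$ of $g$.

**Definition 3.** *A feasible solution is admissible if it contains $z_g$ for each dense guard $g$, and contains a facility of type $T(g)$ in $X_g$ for each spread guard $g$.*

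For a client $j$ with $s_j\ne\bot$, let $r_j=\rho(s_j)/64$. Call $j$ *near* if $s_j\neq\bot$ and $S_j\le r_j$. We define a *home* $H_j$ for each near client. If $r_j=\infty$, let $H_j=V$. Otherwise, let $H_j$ be the part containing $j$ after the ball step of level $r_j$.

In the latter case, $j$ is within distance $2r_j$ of a center in $d$, and hence within $3r_j$ in $d_{r_j}$. So $H_j$ is labeled, and

$$d(s_j,x)\le11r_j<\rho(s_j)/4\qquad\text{for all }x\in H_j.\tag{4}$$

If a near client belongs to a group, this group is formed at a level below $r_j$, and thus $\Gamma_j\subseteq H_j$.

For a solution $\mathcal Y$, let $\Psi_j(\mathcal Y)$ be the least of the following values, and let $\Psi=\sum_j\Psi_j$.

- (i) $p(j)$.
- (ii) $S_j+2^{16}\rho(s_j)$, if $s_j\ne\bot$.
- (iii) $d(j,s_j)+d(s_j,i)+b(j,T(i))$ for $i\in\mathcal Y\cap H_j$, if $j$ is near.
- (iv) $S_j/8+b(j,T(i))$ for $i\in\mathcal Y\cap\Gamma_j$, if $j$ belongs to a group.

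**Lemma 7.** *Every admissible solution $\mathcal Y$ satisfies $\Phi(\mathcal Y)\le\Psi(\mathcal Y)$. For fixed $\tau$, an admissible solution minimizing $\Psi$ can be found in polynomial time, if one exists.*

*Proof.* Values (i), (iii), and (iv) bound the cost of $j$ by definition, by the triangle inequality, and by (3), respectively. For (ii), suppose that $\rho(s_j)<\infty$. Some guard $g$ of type $T(s_j)$ has $\rho(g)\le\rho(s_j)$ and $d(s_j,g)\le2^{15}\rho(s_j)$. By admissibility, a facility of this type is open within distance $2^{16}\rho(s_j)$ of $s_j$.

For the second claim, arrange the parts obtained after all the steps in a tree with root $V$, and add the singletons as leaves. For a node $X$, let $R(X)$ be the set of facilities $s_j$ such that $j$ is near and $H_j$ is $X$ or an ancestor of $X$. For $u\in R(X)$, denote this home by $H(u,X)$. It is unique, because the homes of the clients with $s_j=u$ have the same depth.

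We claim that $|R(X)|\le\tau N+N_3$. Fix a type, and let $u$ have the largest radius among the facilities of this type in $R(X)\setminus\mathcal U$. If $\rho(u)<\infty$, then (4), applied to any $x\in X$, shows that all these facilities lie in $B(u,\rho(u)/2)$. This set is not crowded, so it has fewer than $N$ members. If $\rho(u)=\infty$, then $\mathcal S\setminus\mathcal U$ has fewer than $N$ facilities of this type. This proves the claim.

We use dynamic programming on the tree. A state at $X$ consists of the numbers $|\mathcal Y\cap X\cap\mathcal F^t|$ and, for each $u\in R(X)$ and each type $t$, two distances:

- the *inner* distance $d(u,\mathcal Y\cap X\cap\mathcal F^t)$;
- a *promised* distance, which stands for $d(u,\mathcal Y\cap H(u,X)\cap\mathcal F^t)$.

Each distance has at most $n+1$ possible values, including $\infty$, so there are $n^{O(\tau(\tau N+N_3))}$ states.

Assign client $j$ to node $\Gamma_j$ if it has a group, otherwise to $H_j$ if it is near, and otherwise to the root. The state at that node determines $\Psi_j$. For each state, we store the least total value of the clients assigned to the subtree.

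The children of $X$ are merged one at a time. The counts are added, the inner distances are combined by taking minima, and the promised distances for $R(X)$ must agree. If $H(u,X)=X$, we require the inner and promised distances of $u$ to be equal, and forget them when passing to the parent. The counts allow us to check admissibility at the nodes $X_g$ and $\{z_g\}$, and the budgets at the root. □

### 3.5 Bound the Cost of the New Solution

**Lemma 8.** *For $\mathcal U=\mathcal U^*$, an admissible solution exists, and the solution $\mathcal S'$ found in step 5 of Algorithm 1 satisfies $\mathbb E[\Phi(\mathcal S')]\le\alpha\,OPT+\Phi(\mathcal S)/2$, where $\alpha=O(\log\tau)$.*

*Proof.* Let $\mathcal Y$ be obtained by performing on $\mathcal O$ the family given by Lemma 4. This solution is admissible and does not depend on the random choices of Sect. 3.3. By Lemma 7, it suffices to bound $\mathbb E[\Psi(\mathcal Y)]$.

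*Connecting the clients.* We connect each client $j$ to some $i_j\in\mathcal Y\cup\{\bot\}$, where $\bot$ means that $j$ pays its penalty.

- If $o_j=\bot$, let $i_j=\bot$.
- If the swap pair of $o_j$ is not performed, let $i_j=o_j$.
- If it is performed and $s_j=\bot$, let $i_j=\bot$.
- Otherwise, consider the link $e=(s_j,o_j)$. Some kept link $(s',o')$ of the same class, possibly $e$ itself, has length at most $|e|$ and $d(s_j,s')\le\Lambda|e|$. We fix such a link in advance, and let $i_j$ be its open endpoint.

Let $Y_j$ be the resulting cost of $j$. In the last case, $|e|\le S_j+O_j$. So both $s'$ and $o'$ are within distance $(\Lambda+2)(S_j+O_j)$ of $j$, and the charges of $j$ for their types are at most $S_j+O_j$. Define

$$m_j=O_j+6\theta(\Lambda+3)(S_j+O_j).$$

Given the choices $Z_g$ and $\sigma_g$, which determine every $d_r$, the last two cases together have probability at most $3\theta$. With the convention $d_r(j,\bot)=0$, Lemma 3(c) gives

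$$\mathbb E[Y_j]\le m_j\qquad\text{and}\qquad\mathbb E[d_r(j,i_j)]\le2m_j .$$

Applying Lemma 5 conditionally on $\mathcal Y$ and the connections, and summing over the levels, we get

$$\Pr[\,i_j\ne\bot\text{, and }j,i_j\text{ are separated at some level}\ge r\,]\le4Lm_j/r.\tag{5}$$

*A bound for each client.* Say that $j$ is *helped* if $i_j\ne\bot$, $j$ belongs to a group, and $\mathcal Y\cap\Gamma_j$ contains a facility of type $T(i_j)$. We use two events:

- $A_j$: $i_j\ne\bot$ and $j$ is not helped;
- $A'_j$: $j$ is near, $i_j\ne\bot$, and $i_j\notin H_j$.

The event $A'_j$ can occur only if $r_j<\infty$. With $C_0=2^{23}$, we claim that

$$\Psi_j(\mathcal Y)\le Y_j+\frac{S_j}8+C_0S_j\mathbf 1[A_j]+C_0r_j\mathbf 1[A'_j],\tag{6}$$

where the last term is zero unless $A'_j$ occurs.

If $i_j=\bot$, the claim follows from (i), and if $j$ is helped, it follows from (iv). Otherwise $A_j$ occurs, and there are four cases.

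- If $s_j=\bot$, then (i) equals $S_j$.
- If $s_j\ne\bot$ and $j$ is not near, then (ii) is at most $(1+2^{22})S_j$.
- If $j$ is near and $i_j\in H_j$, then (iii) is at most $2S_j+Y_j$.
- In the remaining case, $A'_j$ occurs and (ii) equals $S_j+2^{22}r_j$.

This proves (6).

*Summing the bounds.* By (5), the last term of (6) has expectation at most $4C_0Lm_j$.

For the third term, note that each client with $S_j>0$ belongs to exactly one set $\mathcal J_r$. Just before the group step of level $r$, mark $j\in\mathcal J_r$ with $T(i_j)$ if $i_j\ne\bot$, the points $j$ and $i_j$ are in the same part, and $d_r(j,i_j)\le w/6$. By (5) and Markov's inequality,

$$S_j\Pr[\,i_j\ne\bot\text{ and }j\text{ is unmarked}\,]\le32r\Big(\frac{4Lm_j}r+\frac{12m_j}w\Big)\le192Lm_j .$$

If $j'$ is a marked anchor, then $i_{j'}$ lies in the territory of its group. Hence, a marked client is helped whenever its group has an anchor with the same mark. The values $S_j$ in $\mathcal J_r$ differ by a factor of at most 2, so Lemma 6 yields

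$$\sum_jS_j\Pr[A_j]\le192L\sum_jm_j+4\epsilon\,\Phi(\mathcal S).$$

We now sum (6) over all clients. Using $4\epsilon C_0=1/8$ and $OPT\le\Phi(\mathcal S)$, we obtain

$$\begin{aligned}\mathbb E[\Psi(\mathcal Y)]&\le200C_0L\sum_jm_j+\frac{\Phi(\mathcal S)}4\\&\le200C_0L\cdot OPT+\Big(2400C_0L\theta(\Lambda+3)+\frac14\Big)\Phi(\mathcal S).\end{aligned}$$

We have $L\theta(\Lambda+3)=O(\log(c\tau)/(c\tau))$. So we can fix an absolute constant $c$ such that $2400C_0L\theta(\Lambda+3)\le1/4$ for every $\tau$. The lemma follows with $\alpha=200C_0L$. □

*Proof* [**of Theorem 1**]. The solution $\mathcal S$ is always feasible, and its cost never increases. By Lemma 7, Algorithm 1 runs in polynomial time for fixed $\tau$.

Suppose that $\Phi(\mathcal S)>6\alpha\,OPT$ at the start of an iteration. Lemma 8 gives $\mathbb E[\Phi(\mathcal S')]\le2\Phi(\mathcal S)/3$. By Markov's inequality, the cost drops below $3\Phi(\mathcal S)/4$ with probability at least $1/9$. The costs are integers, so this can happen at most $3\lambda+1$ times. By a Chernoff bound, the cost still exceeds $6\alpha\,OPT$ after $100(n+\lambda)$ iterations with probability at most $2^{-n}$. □

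## 4 Lower Bounds

In this section, all penalties are infinite. A client has charge 0 for the types that it *accepts*, and charge $\infty$ for the others.

### 4.1 Hardness for a Fixed Number of Types

We use the following result of Feige [9]. Consider formulas in which every clause has three literals and every variable occurs in five clauses. For some absolute constant $\delta>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

*Proof* [**of Theorem 2**]. Let $R=\lfloor\log_5(\tau/2)\rfloor\ge3$, and let $\varphi$ be such a formula. Its variable-clause incidence graph has maximum degree 5. We can therefore greedily color the variables with at most $5^R$ colors, such that variables of the same color are at distance at least $R$. Let $n_a$ be the number of variables of color $a$.

Let $\varphi'$ be the conjunction of $\varphi$ and a copy of $\varphi$ on new variables in which all literals are negated. Each new variable has the color of its original. Let $m$ be the number of clauses of $\varphi'$. The metric is the distance in the incidence graph of $\varphi'$, truncated at $R$.

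For each used color $a$, create types $(a,+)$ and $(a,-)$, each with budget $n_a$. At each variable $x$ of color $a$, place one facility of each of these two types, representing the literals $x$ and $\neg x$, and one client that accepts both types. At each clause, place one client that accepts the types of its three literals. Add dummy types, accepted by no client, to obtain exactly $\tau$ types.

Suppose that $\varphi$ is satisfiable. Use a satisfying assignment on the original variables and its complement on the copies, and open the facilities of the true literals. This opens exactly $n_a$ facilities of each type $(a,\pm)$ and has cost $m$.

Now suppose that every assignment violates at least a $\delta$ fraction of the clauses of $\varphi$, and hence of $\varphi'$. Consider a feasible solution, and let $u$ be the number of variables with no open facility. Each of their clients pays at least $R$. The total budget of the types $(a,\pm)$ equals the number of variables of $\varphi'$, so at most $u$ variables have both facilities open.

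Set each variable with exactly one open facility according to that facility, and set the others arbitrarily. At least $\delta m-5u$ violated clauses contain no variable with two open facilities. For such a clause, the facilities of all three literals are closed. Any other facility that its client accepts is at distance at least $R$ from one of its variables, so the client pays at least $R-1$. The total cost is at least

$$(R-1)\big(u+\max\{0,\delta m-5u\}\big)\ge\frac{\delta(R-1)}5\,m .$$

The gap between the two cases is $\delta(R-1)/5=\Omega(\log\tau)$. □

### 4.2 Local Search and an Unbounded Number of Types

**Proposition 1.** *For every $q$, there is an instance with at most 46 types and $OPT=0$ that has a full solution of positive cost which no swap closing at most $q$ facilities can improve.*

*Proof.* Take a cubic graph of girth greater than $\max\{2q,4\}$. Greedily color it with at most 46 colors, such that vertices of the same color are at distance at least 5. Each color is a type, whose budget is its number of vertices.

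For each vertex $v$, create facilities $s_v$ and $o_v$ of its color. For each ordered pair $(u,v)$ of adjacent vertices, join $s_u$ and $o_v$ by an edge of length 1. Place a client for this edge at $o_v$, which accepts the colors of $u$ and $v$. The metric is the shortest-path distance truncated at 4. By the coloring and the girth, every facility accepted by this client, other than $s_u$ and $o_v$, is at distance 4 from it.

The facilities $o_v$ form a solution of cost 0. The facilities $s_v$ form a full solution in which each client pays 1. Suppose that a swap closes $a$ of the latter, where $1\le a\le q$, and opens at most $a$ of the former. The swapped facilities induce a forest, which has at most $2a-1$ edges. So at least $a+1$ clients see their costs rise by at least 3, while at most $3a$ clients save 1. The total cost increases. □

**Proposition 2.** *If $\tau$ is part of the input, it is NP-hard to decide whether $OPT=0$.*

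*Proof.* We reduce from three-dimensional matching on sets $W,X,Y$ of equal size, which is NP-complete even if each element lies in between one and three triples [11]. Create one location for each $w\in W$, with pairwise distances 1. Create one type of budget 1 for each element of $X\cup Y$, with a facility at every location.

For each $w$, and each way of choosing either $x$ or $y$ from every triple $(w,x,y)$, place a client at $w$ that accepts the chosen types. All clients at $w$ have cost zero if and only if both types $x$ and $y$ of some triple $(w,x,y)$ are opened at $w$. Hence, $OPT=0$ if and only if a perfect matching exists. □
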